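\documentclass[conference, a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\balpha}{{\boldsymbol\alpha}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Fpp}{\mathbb{F}_{p^2}}
\newcommand{\ded}{d_{\textup{ed}}}
\newcommand{\LCS}{\mathrm{LCS}}
\newcommand{\pd}{P_{\mathrm{d}}}
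\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}

\begin{document}
\title{Unique Decoding of General Reed--Solomon Codes from Deletions is NP-Hard under Randomized Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of decoding Reed--Solomon (RS) codes from insertions and deletions (insdels) when the evaluation points are part of the input. Banerjee, Con, Wachter-Zeh and Yaakobi showed that every $[n,k]$ RS code that corrects $t$ insdels can be decoded from them efficiently, provided that $tk$ is at most a small multiple of $n$. We show that a restriction of this kind is necessary. Fix a rate $0<R<1/2$ and $0<\delta<1/2$. Unless $\NP=\RP$, no polynomial-time algorithm decodes $n^{\delta}$ deletions in all RS codes of rate $R$, even if the field has size $O(n)$ and the code is promised to correct $n^{1-\delta}$ insdels. Over fields of size at most $n^2$, decoding $t$ deletions in codes that correct $t$ insdels stays hard for every $t$ from $n^\delta$ up to $\varepsilon n$ below the half-Singleton bound, for any fixed $\varepsilon>0$. Under the randomized exponential time hypothesis, a polylogarithmic number of deletions is already hard, whereas $O(\log n)$ insdels can be decoded in polynomial time. The hard codes are defined over extension fields of growing characteristic. We also obtain hardness of approximating the edit distance of an RS code, and of decoding with very small failure probability over the deletion channel.
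\end{abstract}

\section{Introduction}
Two questions are asked about any error-correcting code: how many errors it can correct, and how many it can correct efficiently. For Reed--Solomon (RS) codes under substitutions and erasures, the answers coincide. A single polynomial-time algorithm decodes every RS code up to half of its minimum distance, whatever the evaluation points are. List decoding is efficient up to the Johnson bound \cite{GS99} and, for constant rate over prime fields, up to capacity \cite{BCPZZ26}.

Insertions and deletions (insdel errors) shift the symbols of a word, so the receiver no longer knows which evaluation point a symbol belongs to. An $[n,k]$ linear code corrects at most $n-2k+1$ such errors. This is the \emph{half-Singleton bound} \cite{CGHL23}. Suitable RS codes attain it \cite{CST23}, and random RS codes over fields of linear size approach it \cite{CGLZ25}. These results do not come with decoders, and \cite{CGLZ25} poses efficient decoding as an open problem.

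Efficient decoders are known for $k=2$ \cite{Singhvi26} and, with running time $O(n^{k+3})$, for every fixed $k$ \cite{FKZ26}. For growing dimension, Banerjee, Con, Wachter-Zeh and Yaakobi \cite{BCWY25} reduced insdel decoding to list recovery. Their decoder works for \emph{every} RS code that corrects $t$ insdel errors, as long as $tk\le cn$ for a suitable constant $c$. At constant rate this allows only a bounded number of errors, although the code may correct $\Omega(n)$ of them. One would like to know whether this limitation comes from the method or from the problem.

In this paper, we show that it comes from the problem: unique decoding of constant-rate RS codes is NP-hard, under randomized reductions, already for $n^\delta$ deletions. To our knowledge, no hardness result was known for decoding RS codes from insdel errors. The hardness results for RS codes in the Hamming metric \cite{GV05,GGG18,WZ26} concern radii far beyond half of the minimum distance. For general linear codes in the Hamming metric, Kudria and Luo \cite{KL26} recently proved hardness at every fixed fraction of the unique decoding radius. Our result holds for RS codes, at an $n^{-1+2\delta}$ fraction of that radius.

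The proof runs the connection of \cite{BCWY25} backwards. We split the code into segments, and let the drift of each segment select one element of a list. The selected elements belong to a codeword whenever they encode a satisfying assignment of a given circuit. The main difficulty is to keep the code uniquely decodable, because a code with this much shift structure tends to contain pairs of codewords that are nearly shifts of each other. We arrange that every such pair reveals two distinct satisfying assignments. A circuit with only one satisfying assignment then gives a code of large edit distance.

\subsection{Preliminaries}
We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. The length of a longest common subsequence of two words is denoted by $\LCS(\cdot,\cdot)$. The \emph{edit distance} $\ded$ counts insertions and deletions, so $\ded(\bfc,\bfc')=2n-2\LCS(\bfc,\bfc')$ for words of length $n$. Its minimum over distinct codewords of $\cC$ is $\ded(\cC)$. The code \emph{corrects $t$ insdel errors} if $\ded(\cC)>2t$, that is, if $\LCS(\bfc,\bfc')<n-t$ for all distinct $\bfc,\bfc'\in\cC$.

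\begin{defi}
Let $\balpha\in\Fq^n$ have distinct entries. For $f\in\Fq[X]$ put $\bfc_f=(f(\alpha_1),\dots,f(\alpha_n))$. The $[n,k]_q$ \emph{RS code} with evaluation vector $\balpha$ is $\{\bfc_f:\deg f<k\}$. We say that it has rate $R$ if $k=\floor{Rn}$.
\end{defi}

\begin{defi}
A \emph{$t$-deletion decoder} for a class of RS codes is a randomized algorithm with the following property. Given $\Fq$, $k$ and $\balpha$ describing a code in the class, and a word obtained from a codeword $\bfc$ by at most $t$ deletions, it outputs $\bfc$ with probability at least $2/3$.
\end{defi}

A \emph{circuit} consists of NAND gates of fan-in two, and its size is its number of inputs and gates. The \emph{randomized exponential time hypothesis} (rETH, cf.\ \cite{IP01}) says that $3$-SAT on $\nu$ variables has no bounded-error algorithm with running time $2^{o(\nu)}$. We use three known results.
\begin{itemize}
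\item \emph{Isolation} \cite{VV86}. In randomized polynomial time, one can add constraints of total size $O(\nu^2)$ to a satisfiable circuit with $\nu$ inputs so that, with probability $\Omega(1/\nu)$, exactly one satisfying assignment remains.
\item \emph{Primes} \cite{Ingham37}. For every large $x$ there is a prime in $[x,x+x^{2/3}]$.
\item \emph{List recovery} \cite{GS99}. Given lists $S_1,\dots,S_n\subseteq\Fq$ of size at most $\ell\le n$, one can find all $f$ of degree less than $k$ with $f(\alpha_i)\in S_i$ for more than $\sqrt{k\ell n}$ indices $i$, in randomized time $\mathrm{poly}(n,\log q)$.
\end{itemize}

\subsection{Our Results}
Fix $0<R<1/2$, $0<\delta<1/2$ and $\varepsilon>0$. We prove the following statements, in which the code is part of the input.
\begin{itemize}
\item Unless $\NP=\RP$, there is no polynomial-time $n^\delta$-deletion decoder for the RS codes of rate $R$ with $q=O(n)$ that correct $n^{1-\delta}$ insdel errors (Theorem~\ref{thm:rate}). Under the same assumption, the edit distance of such a rate-$R$ code with $q=O(n)$, given without the promise, cannot be approximated efficiently within a factor $n^{1-2\delta}$ (Corollary~\ref{cor:dist}).
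\item Let $(n/k)^{60}n^\delta\le t\le(1-\varepsilon)n-2k$. Unless $\NP=\RP$, there is no polynomial-time $t$-deletion decoder for the $[n,k]_q$ RS codes with $q\le n^2$ that correct $t$ insdel errors (Theorem~\ref{thm:general}).
\item Under rETH, $n^\delta$ may be replaced by a power of $\log n$ in both decoding results. On the other hand, $t=O((n/k)\log n)$ errors can be decoded in polynomial time if $k\le n/2$ and $t\le n/20$ (Proposition~\ref{prop:alg}).
\item Unless $\NP=\RP$, no polynomial-time decoder for all RS codes of rate $R$ has failure probability $\exp(-n^\delta)$ over the deletion channel. For deletion probability about $n^{-\delta}$, this holds even for codes on which exhaustive search does much better (Theorem~\ref{thm:channel}).
\end{itemize}

Several ingredients have earlier sources. Codewords with values in a subfield were used by Guruswami and Rudra \cite{GR06} to limit list recovery. Lemma~\ref{lem:cong} is a polynomial analogue of the quadratic congruences of Manders and Adleman \cite{MA78}. The shifts in Section~\ref{sec:lines} form a Sidon set in the style of Bose \cite{Bose42} and Ruzsa \cite{Ruzsa93}. Proposition~\ref{prop:unstructured} follows the approach of Con, Guo, Li and Zhang \cite{CGLZ25}, who reveal random evaluation points one at a time while tracking a rank.

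\section{Hardness of Decoding Adversarial Insdels}
We first state the reduction and derive its consequences. It is proved in Sections~\ref{sec:reduction} and~\ref{sec:distance}.

\begin{thm}\label{thm:reduction}
For every $\varepsilon\in(0,1)$ there are a constant $A$ and a randomized algorithm $\mathtt{Reduce}$ as follows. Its input is a circuit $\Phi$ of size $w$ and integers $n,k\ge1$ and $r\ge0$ such that
\[
2k+r\le(1-\varepsilon)n\quad\text{and}\quad\Delta^{60}\le n,
\]
where $\Delta=\ceil{Aw^2(n/k)\log^3n}$. It runs in time $\mathrm{poly}(n)$. With probability at least $0.9$, it outputs an $[n,k]_q$ RS code $\cC$ and a word $\bfy$ of length at least $n-r-\Delta^{30}$ such that:
\begin{enumerate}
\item $q\le n\Delta^{60}$, and $q\le3An$ if $r=0$.
\item There is an injective map from the satisfying assignments of $\Phi$ to the codewords that contain $\bfy$ as a subsequence. The algorithm can invert this map in time $\mathrm{poly}(n)$.
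\item If $\Phi$ has at most one satisfying assignment, then $\cC$ corrects $r+n/\Delta^{30}$ insdel errors.
\end{enumerate}
\end{thm}

In the next two theorems, $C$ is an absolute constant.

\begin{thm}\label{thm:rate}
For every $R\in(0,1/2)$ there is a constant $A_R$ such that the following hold for RS codes of rate $R$ with $q\le A_Rn$.
\begin{enumerate}
\item Let $\delta\in(0,1/2)$. Unless $\NP=\RP$, the codes that correct $n^{1-\delta}$ insdel errors have no polynomial-time $n^\delta$-deletion decoder.
\item Under rETH, the codes that correct $n/\log^Cn$ insdel errors have no polynomial-time $(\log^Cn)$-deletion decoder.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:general}
Let $\varepsilon,\delta\in(0,1)$. Let $k=k(n)$ and $t=t(n)$ be positive integers, computable in time $\mathrm{poly}(n)$, such that for all large $n$,
\[
(n/k)^{60}n^\delta\le t\le(1-\varepsilon)n-2k .
\]
Unless $\NP=\RP$, the $[n,k]_q$ RS codes with $q\le n^2$ that correct $t$ insdel errors have no polynomial-time $t$-deletion decoder. Under rETH, the same holds with $\log^Cn$ in place of $n^\delta$.
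\end{thm}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:rate} and~\ref{thm:general}]
Suppose that a decoder exists. Given a $3$-CNF formula on $\nu$ variables, apply isolation to get a circuit $\Phi$ of size $w=O(\nu^3)$. For the statements about $\NP$, let $n$ be a sufficiently large fixed power of $\nu$. For those about rETH, let $n=2^{\ceil{\sqrt\nu}}$, so that $\Delta=O((n/k)\log^{15}n)$, and take $C=901$.

For Theorem~\ref{thm:rate}, run $\mathtt{Reduce}$ with $\varepsilon=1-2R$ and $r=0$, and put $A_R=3A$. For large $\nu$ we have $\Delta^{30}\le n^\delta$, respectively $\Delta^{30}\le\log^Cn$. In particular, $\Delta^{60}\le n$. For Theorem~\ref{thm:general}, we have $\Delta^{60}\le t\le n$, and we take $r=t-\Delta^{30}$. Then $\bfy$ has length at least $n-t$, and $r+n/\Delta^{30}\ge t$.

Assume that $\Phi$ has exactly one satisfying assignment and that $\mathtt{Reduce}$ succeeds. In every case, the code belongs to the class in question, and $\bfy$ comes from the codeword of that assignment by an allowed number of deletions. So the decoder finds the assignment with probability at least $2/3$.

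We stop the decoder at its time bound, repeat the whole procedure $O(\nu)$ times, and accept only if a satisfying assignment is found. This decides $3$-SAT with one-sided error in time $\mathrm{poly}(n)$, which is $\mathrm{poly}(\nu)$ or $2^{O(\sqrt\nu)}$.
\end{IEEEproof}

\begin{cor}\label{cor:dist}
Let $R,\delta\in(0,1/2)$. Unless $\NP=\RP$, no randomized polynomial-time algorithm distinguishes $\ded(\cC)\le2n^\delta$ from $\ded(\cC)>2n^{1-\delta}$ for RS codes $\cC$ of rate $R$ with $q\le A_Rn$.
\end{cor}
\begin{IEEEproof}
Add an unused input to a given circuit, so that it has either no satisfying assignment or at least two. Run $\mathtt{Reduce}$ with $r=0$ and with $n=\mathrm{poly}(w)$ so large that $\Delta^{30}\le n^\delta$. In the first case, $\ded(\cC)>2n^{1-\delta}$. In the second, two codewords contain $\bfy$, so $\ded(\cC)\le2n^\delta$. A distinguisher thus gives $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$.
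\end{IEEEproof}

For comparison, a simple extension of the decoder of \cite{BCWY25} gains a logarithmic factor by guessing the drift coarsely.

\begin{prop}\label{prop:alg}
Let $k\le n/2$ and $1\le t\le n/20$. For every $[n,k]_q$ RS code, the codewords within edit distance $t$ of a given word $\bfy$ can be listed in randomized time $2^{O(tk/n)}\mathrm{poly}(n,\log q)$.
\end{prop}
\begin{IEEEproof}
Let $h$ be the largest integer with $2h-1\le n/(2k)$, so that $h\ge n/(8k)$. Split $[n]$ into $B=\ceil{20t/h}$ intervals of length at most $2n/B$. Fix at most $t$ edits that turn a codeword $\bfc$ into $\bfy$. Let $a_i$ and $b_i$ count the deletions and insertions before position $i$. If $c_i$ survives, then $c_i=y_{i-a_i+b_i}$.

Guess $\floor{a_i/h}$ and $\floor{b_i/h}$ at the start of each interval. Both sequences are nondecreasing, so there are at most $4^{B+t/h}=2^{O(1+tk/n)}$ guesses. In all but $t/h$ intervals neither value changes, and there the correct guess leaves $2h-1$ possibilities for $b_i-a_i$. This gives lists of size at most $2h-1$ that contain $c_i$ in at least $n-n/10-t\ge0.85n$ positions. Since $\sqrt{k(2h-1)n}\le n/\sqrt2$, list recovery finds $\bfc$. Finally, discard the candidates that are too far from $\bfy$.
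\end{IEEEproof}

\begin{remark}
Under rETH, the number of insdel errors that a general polynomial-time RS decoder can handle at a fixed rate below $1/2$ is therefore $(\log n)^{\Theta(1)}$. We have not optimized the exponents $60$ and $C$. Our results do not exclude efficient decoders for specially designed evaluation vectors, for prime fields, or for fixed characteristic. We also leave open whether $n^\delta$ deletions are hard for codes that correct $\Omega(n)$ insdel errors.
\end{remark}

\section{The Reduction}\label{sec:reduction}
This section describes $\mathtt{Reduce}$ and proves the first two parts of Theorem~\ref{thm:reduction}.

\subsection{Parameters}
Put $\eta=2^{-1-16/\varepsilon}$. Let $A\ge2^{60}/(\varepsilon\eta^2)$ be a sufficiently large integer depending only on $\varepsilon$. Let $s=\floor{\log(An)/\log\Delta}$ and $x_0=(An)^{1/s}$. Then $60\le s\le\log n$ and $s^3\le\Delta\le x_0\le\Delta^{61/60}$. Choose a prime $p\in[x_0,x_0+x_0^{2/3}]$ and put $N=p^s$. Since $p\le(1+1/s)x_0$ and $\Delta\ge2^{60}$, we get
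\begin{equation}\label{eq:p}
An\le N\le3An,\qquad\Delta\le p,\qquad p^{58}\le\Delta^{60}\le n .
\end{equation}
Put $D=\floor{(k-1)p/N}$. Then $kp/(6An)-1\le D\le p/A$, and hence
\begin{equation}\label{eq:D}
6w^2\le D\le p/10 .
\end{equation}
Let $q=N$ if $r=0$, and $q=Np^{57}$ otherwise. Since $3A\le p$, part 1 of Theorem~\ref{thm:reduction} follows from \eqref{eq:p}.

Fix an $\Fp$-subspace $\cA\subseteq\Fq$ of size $N$ and a surjective linear map $\tau:\cA\to\Fp^3\times\Fp$. We call $\tau(\alpha)=(u,v)$, where $u=(u_0,u_1,u_2)$, the \emph{type} of $\alpha$. Each coordinate of $\tau$ is given on $\cA$ by a polynomial of degree $N/p$. Indeed, the product of $X-\beta$ over all $\beta$ in the kernel of that coordinate is an $\Fp$-linear function with the same kernel, so a scalar multiple of it works. We denote these four polynomials by $U_0,U_1,U_2,V\in\Fq[X]$.

\subsection{From Circuits to a Quadratic Congruence}
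\begin{lem}\label{lem:cong}
One can efficiently compute $Z,B_1,B_0\in\Fp[Y]$ such that $D<\deg Z\le2D$, both $B_1$ and $B_0$ have degree less than $\deg Z$, and $Z$ has at most $D$ distinct roots, with the following property. The solutions $G\in\Fp[Y]$ of
\begin{equation}\label{eq:cong}
G^2+B_1G+B_0\equiv0\pmod Z,\qquad\deg G\le D,
\end{equation}
are in bijection with the satisfying assignments of $\Phi$. The bijection is efficient in both directions, and every solution has degree at most $D-1$.
\end{lem}
\begin{IEEEproof}
For bits $a,b,c$, we have $c=\mathrm{NAND}(a,b)$ if and only if $a+b+2c=2+c'$ for some bit $c'$, which is then unique. This remains true modulo $p$. Write this equation for every gate, and add one that sets the output to $1$. We obtain a system
\[
\sum_{j=1}^{\nu}a_{ij}x_j=b_i\quad(i\in[\mu]),\qquad\nu\le2w,\quad\mu\le w,
\]
over $\Fp$, whose solutions in $\{0,1\}^\nu$ correspond bijectively to the satisfying assignments.

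By \eqref{eq:D}, there are integers $m_1,\dots,m_\nu\ge\mu+2$ with sum $D+\mu+1$. Let $Z=\prod_j(Y-j)^{m_j}$. Choose $\Theta_j=R_jZ/(Y-j)^{m_j}$, with $\deg R_j<m_j$ and $R_j(j)\ne0$, so that the coefficient of $Y^D$ in $\Theta_j$ is $0$ and that of $Y^{D+i}$ is $a_{ij}$ for $i\in[\mu]$. This is possible because the coefficient conditions form a triangular system in the top $\mu+1$ coefficients of $R_j$, and leave its constant term free. Put $\Theta=\sum_j\Theta_j$ and
\[
G_*=-\sum_ib_iY^{D+i},\qquad G_x=G_*+\sum_jx_j\Theta_j .
\]
If $x\in\{0,1\}^\nu$ solves the system, then $\deg G_x\le D-1$. Otherwise, $\deg G_x\ge D+1$.

Modulo $(Y-j)^{m_j}$, the polynomial $\Theta$ equals $\Theta_j$ and is a unit. By the Chinese remainder theorem, the solutions of
\[
(G-G_*)(G-G_*-\Theta)\equiv0\pmod Z
\]
of degree less than $\deg Z$ are therefore exactly the $G_x$ with $x\in\{0,1\}^\nu$. Expanding and reducing the coefficients modulo $Z$ gives $B_1$ and $B_0$. Finally, $x_j=1$ if and only if $G_x(j)\ne G_*(j)$.
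\end{IEEEproof}

Let $S=\{v\in\Fp:Z(v)\ne0\}$, so that $|S|\ge p-D\ge0.9p$. Let $\cP$ be the space of polynomials in $\Fp[T]$ of degree at most two. For $v\in S$ and $u\in\Fp^3$, define
\begin{align*}
h_v(T)&=\big(T^2+B_1(v)T+B_0(v)\big)/Z(v),\\
\lambda_{u,v}(T)&=u_0+u_1T+u_2h_v(T).
\end{align*}
The map $u\mapsto\lambda_{u,v}$ is a bijection from $\Fp^3$ to $\cP$. For $v\in S$ and $b\in\Fp$, we turn an element $\lambda\in\cP$ into a type by
\[
\iota_{v,b}(\lambda)=\begin{cases}(u,v)&\text{if $\lambda=\lambda_{u,v}$ is not constant,}\\(\lambda,0,0,b)&\text{if $\lambda$ is constant.}\end{cases}
\]
In particular, $\iota_{v,v}(\lambda_{u,v})=(u,v)$ for all $u$. The other values of $b$ will serve to link different segments.

Given a solution $G$ of \eqref{eq:cong}, let $H=(G^2+B_1G+B_0)/Z$ and
\[
f_G=U_0+U_1\cdot G(V)+U_2\cdot H(V)\in\Fq[X].
\]
Both $G$ and $H$ have degree at most $D-1$, so $\deg f_G\le DN/p<k$. Since $H(v)=h_v(G(v))$ for $v\in S$, we have
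\begin{equation}\label{eq:honest}
f_G(\alpha)=\lambda(G(v))\quad\text{whenever }\tau(\alpha)=\iota_{v,b}(\lambda).
\end{equation}

\subsection{Shifts as Lines}\label{sec:lines}
In view of \eqref{eq:honest}, we want a sequence in $\cP$ whose evaluations at the different points of $\Fp$ are all shifts of one word. It should have no other harmful relation with its own shifts.

The group $\Gamma=\Fp\times\Fpp^*$, with the law $(a,\xi)(a',\xi')=(a+a',\xi\xi')$, is cyclic of order $p(p^2-1)$. Let $\sigma$ be a generator, and write $1$ for the identity. We view $\Gamma$ as a subset of the three-dimensional $\Fp$-space $W=\Fp\times\Fpp$. Fix $\theta\in\Fpp\setminus\Fp$, and put $\gamma_g=(g,\theta+g)\in\Gamma$ for $g\in\Fp$. For each $\gamma=(a,\xi)\in\Gamma$, the map
\[
L_\gamma(g)=\gamma\gamma_g=(a,\xi\theta)+g\cdot(1,\xi)
\]
parametrizes a line in $W$.

Let $\cQ$ be the space of polynomials on $W$, over $\Fp$, of total degree at most two. It has $p^{10}$ elements. For $Q\in\cQ$, let $Q|_\gamma=Q\circ L_\gamma\in\cP$. The linear map $Q\mapsto Q|_\gamma$ is onto, as polynomials in the first coordinate show.

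\begin{lem}\label{lem:lines}
Let $\gamma\in\Gamma$ and $\cR_\gamma=\{(Q|_1,Q|_\gamma):Q\in\cQ\}$. Either $\cR_\gamma$ contains $(\lambda,\lambda)$ for all $\lambda\in\cP$, or there are $g\ne g'$ in $\Fp$ such that
\[
\cR_\gamma=\{(\lambda,\lambda')\in\cP^2:\lambda(g)=\lambda'(g')\}.
\]
\end{lem}
\begin{IEEEproof}
The case $\gamma=1$ is clear, so let $\gamma=(a,\xi)\ne1$. The lines $L_1$ and $L_\gamma$ are distinct. Indeed, they have the same direction only if $\xi=1$, and then they differ by the vector $(a,0)\ne0$, which is not a multiple of $(1,1)$.

After homogenizing, $\cQ$ is the space of quadratic forms on $\Fp^4$, and the two lines are distinct two-dimensional subspaces. Quadratic forms on these subspaces have a common extension if and only if they agree on the intersection. To see this, take a basis adapted to both subspaces and set all unspecified coefficients to zero.

If the lines are skew, we get $\cR_\gamma=\cP^2$. If they are parallel, $\cR_\gamma$ consists of all pairs with the same coefficient of $T^2$. In both cases it contains every $(\lambda,\lambda)$. Otherwise the lines meet in a point $\gamma_g=\gamma\gamma_{g'}$, and the only condition is $\lambda(g)=\lambda'(g')$. Here $g\ne g'$ because $\gamma\ne1$.
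\end{IEEEproof}

Let $\Omega=\cQ\times\Fp$, and let $M$ be a prime in $[p^{23},2p^{23}]$.

\begin{lem}\label{lem:word}
With probability at least $0.99$, a uniformly random $M$-periodic sequence $(\omega_i)_{i\in\mathbb Z}$ over $\Omega$ has the following properties.
\begin{enumerate}
\item For every $d\not\equiv0\pmod M$, each element of $\Omega^2$ occurs as $(\omega_i,\omega_{i+d})$ for some $i$.
\item Each element of $\Omega$ occurs at most $2M/p^{11}$ times in a period.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For each such $d$ there are $(M-1)/2$ disjoint pairs $\{i,i+d\}$ modulo $M$. So the first property fails with probability at most $Mp^{22}(1-p^{-22})^{(M-1)/2}$. By Chernoff's bound, the second fails with probability at most $p^{11}\exp(-p^{12}/3)$. Both bounds tend to $0$ as $p$ grows, and $p\ge A$.
\end{IEEEproof}

Fix a sequence $\omega_i=(Q_i,b_i)$ with these properties. For $v\in S$ and $i\in\mathbb Z$, define
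\begin{equation}\label{eq:types}
\tau_{v,i}=\iota_{v,b_i}\big(Q_i|_{\sigma^i}\big),\qquad z_i=Q_i(\sigma^i).
\end{equation}
Both sequences have period $P=M|\Gamma|\le2p^{26}$. Note that $M$ and $|\Gamma|$ are coprime.

\subsection{The Code and the Received Word}
The first $n_0=n-r\ge2k+\varepsilon n$ positions form the \emph{main part}, and the last $r$ form the \emph{padding}. We split the main part, as evenly as possible, into consecutive \emph{segments} indexed by $v\in S$. Their lengths $n_v$ satisfy
\begin{equation}\label{eq:seg}
P<\varepsilon n/(2p)\le n_v\le1.2\,n/p .
\end{equation}
Each position $j\in[n]$ is given a \emph{pool} $\cA_j\subseteq\Fq$. The $i$th position of segment $v$ has the pool $\tau^{-1}(\tau_{v,i})$, and each padding position has the pool $\Fq\setminus\cA$. Any two pools are equal or disjoint. Algorithm~\ref{alg:reduce} summarizes the construction, and it runs in time $\mathrm{poly}(n)$.

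\begin{algorithm}[htb]
\caption{$\mathtt{Reduce}$}
\label{alg:reduce}
\DontPrintSemicolon
\KwIn{A circuit $\Phi$ and integers $n,k,r$}
\KwOut{An $[n,k]_q$ RS code and a word $\bfy$}
Compute $\Fq$, $\tau$ and the polynomials $Z,B_1,B_0$.\;
Sample $(\omega_i)$, and abort if a property in Lemma~\ref{lem:word} fails.\;
Choose $\balpha$ uniformly among the vectors in $\cA_1\times\dots\times\cA_n$ with distinct entries.\;
Let $\bfy$ be the concatenation, in the order of the segments, of the words $(z_{P+1},\dots,z_{n_v})$.\;
\end{algorithm}

The next lemma shows in particular that the third step is possible.

\begin{lem}\label{lem:load}
Each type is assigned to at most $4n/p^4$ positions. Consequently, given any set of the other evaluation points, $\alpha_j$ is uniform on a subset of $\cA_j$ of size at least $|\cA_j|/2$.
\end{lem}
\begin{IEEEproof}
By the Chinese remainder theorem, each triple $(Q,b,\gamma)$ occurs as $(Q_i,b_i,\sigma^i)$ at most $2M/p^{11}$ times among $P$ consecutive indices. For given $\gamma$ and $\lambda$, there are $p^7$ polynomials $Q$ with $Q|_\gamma=\lambda$. So each pair $(\lambda,b)$ occurs as $(Q_i|_{\sigma^i},b_i)$ at most $2P/p^4$ times among these indices. A segment is covered by at most $2n/(pP)$ periods, so the pair occurs at most $4n/p^5$ times in it. Each type equals $\iota_{v,b}(\lambda)$ for at most $p$ triples $(v,b,\lambda)$, which gives the first claim.

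By symmetry, $\alpha_j$ is uniform on the elements of its pool that are not among the given points. The second claim follows because each fiber of $\tau$ has at least $An/p^4$ elements, and $q-N\ge2n$ when $r>0$.
\end{IEEEproof}

\begin{prop}\label{prop:complete}
For every solution $G$ of \eqref{eq:cong}, the word $\bfy$ is a subsequence of $\bfc_{f_G}$, and $G$ can be computed efficiently from this codeword.
\end{prop}
\begin{IEEEproof}
Fix $v\in S$ and let $g=G(v)$. Choose $0\le d<P$ with $d\equiv0\pmod M$ and $\sigma^d=\gamma_g$. By \eqref{eq:honest} and \eqref{eq:types}, the $i$th symbol of segment $v$ is
\[
Q_i(\sigma^i\gamma_g)=Q_{i+d}(\sigma^{i+d})=z_{i+d}.
\]
The segment thus reads $z_{d+1},\dots,z_{d+n_v}$, and it contains $z_{P+1},\dots,z_{n_v}$. To recover $G$, interpolate $f_G$ and evaluate it at points of type $(0,1,0,v)$, for $v\in\Fp$.
\end{IEEEproof}

Together with Lemma~\ref{lem:cong}, this proves part 2 of Theorem~\ref{thm:reduction}. The length of $\bfy$ is $n_0-|S|P\ge n-r-2p^{27}$, which is at least $n-r-\Delta^{30}$ by \eqref{eq:p}.

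\section{The Edit Distance of the Code}\label{sec:distance}
It remains to bound the common subsequences of all pairs of codewords, including those that do not encode assignments. Throughout this section, $f$ and $f'$ are polynomials in $\Fq[X]$ of degree less than $k$, and
\[
E=\floor{n/p^{28}}\ge p^{30}.
\]

\begin{defi}
The polynomial $f$ is \emph{structured} if there is a function $F:\Fp^4\to\Fq$ such that $f(\alpha)=F(\tau(\alpha))$ for all $\alpha\in\cA$.
\end{defi}

\subsection{Structured Pairs}
We begin with a single segment. It is important that the function $\psi$ below does not depend on $v$.

\begin{lem}\label{lem:segment}
Let $F,F':\Fp^4\to\Fq$, and put $\psi(z)=F(z,0,0,0)$. Let $v\in S$ be such that $F(\cdot,v)\ne F'(\cdot,v)$. Suppose that for some $d$ we have $F(\tau_{v,i})=F'(\tau_{v,i+d})$ for all $i\in\mathbb Z$. Then $\psi$ is not constant, and there are $g\ne g'$ in $\Fp$ such that for all $u\in\Fp^3$,
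\[
F(u,v)=\psi(\lambda_{u,v}(g)),\qquad F'(u,v)=\psi(\lambda_{u,v}(g')).
\]
\end{lem}
\begin{IEEEproof}
Put $\varphi_b=F\circ\iota_{v,b}$ and $\varphi'_b=F'\circ\iota_{v,b}$. By assumption, $\varphi_v\ne\varphi'_v$. Let $\gamma=\sigma^d$. We use the hypothesis only for $i$ divisible by $|\Gamma|$. These $i$ cover all residues modulo $M$.

If $d\not\equiv0\pmod M$, Lemma~\ref{lem:word} gives $\varphi_v(Q|_1)=\varphi'_v(Q'|_\gamma)$ for all $Q,Q'\in\cQ$. Then $\varphi_v=\varphi'_v$, a contradiction. So $M$ divides $d$. Since every element of $\Omega$ occurs in $(\omega_i)$, we obtain
\begin{equation}\label{eq:rel}
\varphi_b(\lambda)=\varphi'_b(\lambda')\quad\text{for all }b\in\Fp,\ (\lambda,\lambda')\in\cR_\gamma .
\end{equation}
As $\varphi_v\ne\varphi'_v$, the second alternative of Lemma~\ref{lem:lines} holds, with some $g\ne g'$.

For a constant $z\in\Fp$, \eqref{eq:rel} gives $\varphi_v(z)=\varphi'_v(z)$. Call this value $\psi_v(z)$. Pairing an arbitrary polynomial with a constant in \eqref{eq:rel} gives
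\[
\varphi_v(\lambda)=\psi_v(\lambda(g)),\qquad\varphi'_v(\lambda')=\psi_v(\lambda'(g'))
\]
for all $\lambda,\lambda'\in\cP$. In particular, $\psi_v$ is not constant. Finally, apply \eqref{eq:rel} with $b=0$, $\lambda=z$ and $\lambda'=z+T-g'$. Since $\lambda'$ is not constant, $\varphi'_0(\lambda')=\varphi'_v(\lambda')$. Hence $\psi(z)=\varphi_0(z)=\varphi'_v(\lambda')=\psi_v(z)$.
\end{IEEEproof}

\begin{prop}\label{prop:structured}
Let $f\ne f'$ be structured. If the main parts of $\bfc_f$ and $\bfc_{f'}$ have a common subsequence of length $n_0-2E$, then $\Phi$ has at least two satisfying assignments.
\end{prop}
\begin{IEEEproof}
Write $f=F\circ\tau$ and $f'=F'\circ\tau$ on $\cA$. The common subsequence leaves $2E$ positions unmatched in each main part, and matched positions differ by at most $2E$.

Fix $v\in S$. By \eqref{eq:seg},
\[
4E+(4E+1)P\le9EP\le18n/p^2\le n_v .
\]
So segment $v$ of $\bfc_f$ contains $4E+1$ disjoint blocks of $P$ consecutive positions that avoid its first and last $2E$ positions. Each unmatched position, of either word, interrupts at most one block. Some block is therefore matched to $P$ consecutive positions of $\bfc_{f'}$, and these also lie in segment $v$. By periodicity, there is a $d$ with $F(\tau_{v,i})=F'(\tau_{v,i+d})$ for all $i\in\mathbb Z$.

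Let $S'$ be the set of $v\in S$ with $F(\cdot,v)\ne F'(\cdot,v)$. Each $v\in S\setminus S'$ contributes $N/p$ roots of $f-f'$, so there are at most $D$ such $v$. Thus $|S'|\ge p-2D>3D$. For each $v\in S'$, Lemma~\ref{lem:segment} gives $g_v\ne g'_v$ such that
\begin{equation}\label{eq:local}
f(\alpha)=\psi\big(u_0+u_1g_v+u_2h_v(g_v)\big)
\end{equation}
whenever $\tau(\alpha)=(u,v)$, and likewise for $f'$ with $g'_v$.

We now remove $\psi$ by taking differences. Represent $\psi:\Fp\to\Fq$ by a polynomial of degree $e$, where $1\le e\le p-1$. Its $(e-1)$th forward difference is $\kappa z+\kappa'$ with $\kappa\ne0$, because $e!\ne0$ in $\Fp$. For $\beta\in\cA$, let $(\nabla_\beta f)(X)=f(X+\beta)-f(X)$. Choose $\beta_0,\beta_1,\beta_2\in\cA$ whose types are the first three unit vectors of $\Fp^4$, and put
\[
f_1=\kappa^{-1}\nabla_{\beta_1}\nabla_{\beta_0}^{e-1}f,\qquad f_2=\kappa^{-1}\nabla_{\beta_2}\nabla_{\beta_0}^{e-1}f .
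\]
These polynomials have degree less than $k$. By \eqref{eq:local}, $f_1(\alpha)=g_v$ and $f_2(\alpha)=h_v(g_v)$ for all $\alpha\in\cA$ with $V(\alpha)=v\in S'$.

Let $G\in\Fp[Y]$ have degree at most $D$ and satisfy $G(v)=g_v$ for $D+1$ elements $v\in S'$. Then $f_1-G(V)$ has degree at most $k-1$ and has at least $(D+1)N/p>k-1$ roots, so it is zero. Hence $g_v=G(v)$ for all $v\in S'$. In the same way, $f_2$ gives $H\in\Fp[Y]$ of degree at most $D$ with $h_v(g_v)=H(v)$ on $S'$.

The polynomial $G^2+B_1G+B_0-ZH$ has degree at most $3D$ and vanishes on $S'$. So it is zero, and $G$ solves \eqref{eq:cong}. The same argument for $f'$ gives a solution $G'$ with $G'(v)=g'_v\ne G(v)$ on $S'$. By Lemma~\ref{lem:cong}, $\Phi$ has two satisfying assignments.
\end{IEEEproof}

Next, we show that the padding adds few matches to a structured pair.

\begin{lem}\label{lem:padding}
With probability at least $1-2^{-p}$ over $\balpha$, the following holds for all nonconstant structured $f\ne f'$. In any common subsequence of $\bfc_f$ and $\bfc_{f'}$, fewer than $E$ matched pairs involve a padding position.
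\end{lem}
\begin{IEEEproof}
We may assume that $r>0$. Fix $f,f'$ and $E$ pairs $(i,j)$, increasing in both coordinates, each involving a padding position. The indices $\max(i,j)$ are distinct and lie in the padding. Reveal $\alpha_1,\dots,\alpha_n$ in order. When $\alpha_{\max(i,j)}$ is revealed, the equation $f(\alpha_i)=f'(\alpha_j)$ holds for fewer than $k$ of its values. For $i=j$ this uses $f\ne f'$, and otherwise it uses that neither polynomial is constant. The conditional probability of the equation is thus at most $k/(q-N-n)\le p^{-57}$.

There are at most $\binom nE^2\le(36p^{56})^E$ choices of the pairs. Since $\log q\le p$, there are at most $q^{2p^4}\le2^{2p^5}$ choices of $f,f'$. The failure probability is at most $2^{2p^5}(36/p)^E\le2^{-p}$.
\end{IEEEproof}

\subsection{Unstructured Pairs}
Say that $f$ is \emph{concentrated} at position $j$ if it takes a single value on more than an $\eta$ fraction of the pool $\cA_j$. This notion does not depend on $\balpha$.

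\begin{lem}\label{lem:conc}
If $f$ is not structured, then it is concentrated at no more than $\varepsilon n/4$ positions.
\end{lem}
\begin{IEEEproof}
The elements $\beta\in\ker\tau$ with $f(X+\beta)=f(X)$ form a proper subgroup of $\ker\tau$, which has index at least $p$. For every other $\beta$, the polynomial $f(X+\beta)-f(X)$ has fewer than $k$ roots. So for uniform $\alpha\in\cA$ and $\beta\in\ker\tau$,
\[
\Pr[f(\alpha+\beta)=f(\alpha)]\le1/p+k/N\le2/A .
\]
Each fiber of $\tau$ on which $f$ is concentrated contributes at least $\eta^2/p^4$ to this probability. There are therefore at most $2p^4/(A\eta^2)$ such fibers. By Lemma~\ref{lem:load}, they are the pools of at most $8n/(A\eta^2)\le\varepsilon n/4$ positions. Finally, $f$ is not constant, so it takes each value fewer than $k$ times. If $r>0$, then $k\le\eta(q-N)$, so $f$ is not concentrated in the padding.
\end{IEEEproof}

\begin{prop}\label{prop:unstructured}
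Let $\ell=2k+\ceil{\varepsilon n/2}$. With probability at least $1-2^{-n}$ over $\balpha$, we have $\LCS(\bfc_f,\bfc_{f'})<\ell$ for all $f\ne f'$ that are not both structured.
\end{prop}
\begin{IEEEproof}
By symmetry, it suffices to treat pairs in which $f$ is not structured. Fix increasing sequences $I,J\in[n]^\ell$, and consider the linear equations
\begin{equation}\label{eq:rows}
f(\alpha_{I_\rho})=f'(\alpha_{J_\rho}),\qquad\rho\in[\ell],
\end{equation}
in the $2k$ coefficients of $(f,f')$. Call equation $\rho$ \emph{diagonal} if $I_\rho=J_\rho$. We may assume that fewer than $k$ equations are diagonal, since otherwise they force $f=f'$.

Process the diagonal equations first. Then process those with $I_\rho>J_\rho$ in increasing order of $\rho$, and then those with $I_\rho<J_\rho$ in decreasing order. For a nondiagonal equation $\rho$, the index $I_\rho$ appears in no earlier equation. Indeed, suppose that $I_\rho=J_{\rho'}$. If $I_\rho>J_\rho$, then $\rho'>\rho$ and $I_{\rho'}>J_{\rho'}$. If $I_\rho<J_\rho$, then $\rho'<\rho$ and $I_{\rho'}<J_{\rho'}$. In both cases $\rho'$ is processed later.

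When processing $\rho$, reveal $\alpha_{J_\rho}$ if it is still unknown, and then $\alpha_{I_\rho}$. Let $\cK$ be the solution space of the equations processed before $\rho$. Every diagonal equation lowers $\dim\cK$, since fewer than $k$ evaluations of $f-f'$ at distinct points are linearly independent. Call a nondiagonal equation \emph{live} if $\cK$ contains a pair $(f,f')$ with $f$ not concentrated at $I_\rho$. This is determined before $\alpha_{I_\rho}$ is revealed. A live equation \emph{fails} if it does not lower $\dim\cK$. Failure requires $f(\alpha_{I_\rho})$ to equal the already known value $f'(\alpha_{J_\rho})$ for a fixed such pair. By Lemma~\ref{lem:load}, it has conditional probability at most $2\eta$.

Suppose that \eqref{eq:rows} has a solution with $f$ not structured. This solution lies in $\cK$ at all times. By Lemma~\ref{lem:conc}, all but at most $\varepsilon n/4$ nondiagonal equations are live. At most $2k$ equations lower the dimension, and these include all diagonal ones. So at least $\varepsilon n/4$ live equations fail. By a union bound over the set of failing equations, this has probability at most
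\[
2^n(2\eta)^{\varepsilon n/4}=2^{-3n}.
\]
There are at most $4^n$ choices of $I,J$, and the proposition follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reduction}]
Only part 3 remains. With probability at least $0.9$, the conclusions of Lemma~\ref{lem:word}, Lemma~\ref{lem:padding} and Proposition~\ref{prop:unstructured} all hold. Assume that they do, and let $f\ne f'$ satisfy $\LCS(\bfc_f,\bfc_{f'})\ge n_0-E$.

Since $n_0-E\ge2k+\ceil{\varepsilon n/2}$, both polynomials are structured. Neither is constant, as otherwise a common subsequence would be shorter than $k$. By Lemma~\ref{lem:padding}, the main parts have a common subsequence of length $n_0-2E$. By Proposition~\ref{prop:structured}, $\Phi$ has two satisfying assignments.

So if $\Phi$ has at most one, then any two distinct codewords have $\LCS<n-r-E$. The code corrects $r+E$ insdel errors, and $E\ge n/p^{29}\ge n/\Delta^{30}$ by \eqref{eq:p}.
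\end{IEEEproof}

\section{Probabilistic Channels}
Consider the channel that deletes each symbol independently with probability $\pd$. For constant $\pd$, the decoder of \cite{BCWY25} list decodes every RS code of dimension up to about $n^{0.499}$, with failure probability $\exp(-\Omega(n^{0.002}))$. A guarantee of this form does not extend to constant rate, even when $\pd$ tends to zero.

\begin{thm}\label{thm:channel}
Let $R,\delta\in(0,1/2)$ with $\delta$ rational, and let $\pd=1/\ceil{n^\delta}$. Consider the RS codes of rate $R$ with $q\le A_Rn$ that correct $2n^{1-\delta}$ insdel errors.
\begin{enumerate}
\item For every such code and every codeword, exhaustive search recovers the codeword from the channel output, except with probability $\exp(-n^{1-\delta}/3)$.
\item Unless $\NP=\RP$, no randomized polynomial-time algorithm, given the code and the channel output, returns a list containing the transmitted codeword with failure probability at most $\exp(-n^\delta)$ for every such code and every codeword.
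\end{enumerate}
The second statement also holds for every fixed rational $\pd\in(0,1)$.
\end{thm}
\begin{IEEEproof}
Exhaustive search fails only if more than $2n^{1-\delta}$ symbols are deleted. So the first statement follows from Chernoff's bound.

For the second, let $\Phi$ have exactly one satisfying assignment. Run $\mathtt{Reduce}$ with $r=0$ and with $n=\mathrm{poly}(w)$ so large that $\Delta^{30}\le n^{\delta/2}$. If it succeeds, the code corrects $n^{1-\delta/2}\ge2n^{1-\delta}$ insdel errors. Moreover, $\bfy$ is obtained from the codeword $\bfc$ of the assignment by deleting a set of at most $n^{\delta/2}$ positions.

Pass $\bfy$ through the channel. The result is distributed as the channel output on $\bfc$, conditioned on the deletion of that set. For either choice of $\pd$ and large $n$, this event has probability at least $\exp(-n^{\delta/2}\ln n)$. An algorithm as in the statement therefore misses $\bfc$ with probability at most
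\[
\exp\big(-n^\delta+n^{\delta/2}\ln n\big)=o(1).
\]
Testing each codeword in its list recovers the assignment. As in the proof of Theorem~\ref{thm:rate}, isolation then gives $\NP=\RP$.
\end{IEEEproof}

\begin{remark}
The proof relies on the very small failure probability. It does not rule out a general decoder for the deletion channel whose failure probability is only $1/\mathrm{poly}(n)$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{GS99} V.~Guruswami and M.~Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6, 1999.

\bibitem{BCPZZ26} J.~Brakensiek, Y.~Chen, A.~Putterman, Z.~Zhang, and K.~Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005, 2026.

\bibitem{CGHL23} K.~Cheng, V.~Guruswami, B.~Haeupler, and X.~Li, ``Efficient linear and affine codes for correcting insertions/deletions,'' \emph{SIAM J. Discrete Math.}, vol.~37, no.~2, 2023.

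\bibitem{CST23} R.~Con, A.~Shpilka, and I.~Tamo, ``Reed Solomon codes against adversarial insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~5, 2023.

\bibitem{CGLZ25} R.~Con, Z.~Guo, R.~Li, and Z.~Zhang, ``Random Reed--Solomon codes achieve the half-Singleton bound for insertions and deletions over linear-sized alphabets,'' in \emph{Proc. ICALP}, 2025.

\bibitem{Singhvi26} S.~Singhvi, ``Optimally decoding two-dimensional Reed--Solomon codes against deletion errors,'' \emph{IEEE Trans. Inf. Theory}, pp.~1646--1653, 2026.

\bibitem{FKZ26} B.~Fan, M.~Kuijper, and J.~Zhu, ``Insdel decoding algorithms for maximum distance separable codes,'' arXiv:2610.34511, 2026.

\bibitem{BCWY25} A.~Banerjee, R.~Con, A.~Wachter-Zeh, and E.~Yaakobi, ``Decoding insertions/deletions via list recovery,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2505.02452.

\bibitem{GV05} V.~Guruswami and A.~Vardy, ``Maximum-likelihood decoding of Reed--Solomon codes is NP-hard,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, 2005.

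\bibitem{GGG18} V.~Gandikota, B.~Ghazi, and E.~Grigorescu, ``NP-hardness of Reed--Solomon decoding, and the Prouhet--Tarry--Escott problem,'' \emph{SIAM J. Comput.}, vol.~47, no.~4, 2018.

\bibitem{WZ26} D.~Wan and J.~Zhang, ``NP-hardness of bounded distance decoding for Reed--Solomon codes,'' arXiv:2609.29120, 2026.

\bibitem{KL26} S.~Kudria and J.~Luo, ``Hardness of unique shortest vectors and bounded distance decoding,'' arXiv:2611.09497, 2026.

\bibitem{IP01} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, no.~2, 2001.

\bibitem{VV86} L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theor. Comput. Sci.}, vol.~47, 1986.

\bibitem{Ingham37} A.~E. Ingham, ``On the difference between consecutive primes,'' \emph{Quart. J. Math.}, vol.~8, 1937.

\bibitem{GR06} V.~Guruswami and A.~Rudra, ``Limits to list decoding Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.

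\bibitem{MA78} K.~L. Manders and L.~Adleman, ``NP-complete decision problems for binary quadratics,'' \emph{J. Comput. Syst. Sci.}, vol.~16, no.~2, 1978.

\bibitem{Bose42} R.~C. Bose, ``An affine analogue of Singer's theorem,'' \emph{J. Indian Math. Soc.}, vol.~6, 1942.

\bibitem{Ruzsa93} I.~Z. Ruzsa, ``Solving a linear equation in a set of integers I,'' \emph{Acta Arith.}, vol.~65, no.~3, 1993.
\end{thebibliography}

\end{document}
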